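# A SHORT CONVERGENCE PROOF FOR THE ROBUST MIMO COGNITIVE RADIO GAME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yang, Song, Scutari, and Palomar modeled a robust MIMO cognitive radio (CR) network as a priced game and analyzed it through complex variational inequalities (VI). We derive their two convergence theorems from one elementary inequality between best responses. Assume that the direct channels have full column rank. If a certain interference matrix is a P-matrix, then each price vector yields a unique Nash equilibrium (NE), and best responses converge to it, even asynchronously. If that matrix is positive definite and the interference limits are positive, then the price iteration converges for stepsizes below an explicit bound that satisfy a divergence condition. The printed statements need repair: we change two indices in the interference matrix and add the divergence condition. Counterexamples show that none of these repairs can be omitted.

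***Index Terms***— Best-Response Algorithms, Cognitive Radio, MIMO Interference Channel, Nash Equilibrium, Pricing.

## 1. INTRODUCTION

In a CR network, secondary users (SUs) may transmit on licensed spectrum provided that they cause little interference to the primary users (PUs). Game-theoretic designs for such networks have been analyzed in several ways. With power constraints only, MIMO waterfilling is a projection, which leads to contraction estimates [1]. Single-antenna systems with priced global interference constraints were treated by real VIs [2]. For MIMO games with general convex constraints, [3] developed a theory of complex VIs, in which monotonicity and P-properties are deduced from an augmented Jacobian. Yang et al. [4] built on that theory to handle worst-case interference constraints, deferring their proofs to [5].

This paper gives a direct proof of the main result of [4], its Theorem 4 on existence, uniqueness, and convergence of best responses. The same argument gives its Lemma 5 and Theorem 6 on the price iteration, and we keep these three numbers. We add the optimality conditions of two best responses, write the difference of two inverses as a product, and apply the Cauchy–Schwarz inequality. No complex VIs, Jacobians, second derivatives, mean value theorem, or slack variables are needed. The only substantial outside results used are the theorems of Brouwer and Perron–Frobenius.

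The argument has two close antecedents. It is a matrix version of the scalar two-point estimate of Pang et al. [2]. The two-sided normalization that copes with noncommuting matrices appears in a trace inequality of Belmega, Lasaulce, and Debbah [6], developed for MIMO multiple access games. Our contribution is to combine these ideas for the priced MIMO interference channel, at a fixed pair of points and with nonsmooth payments.

The statements of [4] are false as printed, so we prove corrected ones. Section 3 describes the change to the matrix, Section 5 the change to the stepsizes, and Section 6 gives counterexamples. These concern the formulas in [4]; we have not checked whether [5] amends them.

## 2. SYSTEM MODEL AND PROBLEM FORMULATION

There are $Q$ SUs and $K$ PUs. The channel from secondary transmitter $r$ to secondary receiver $q$ is $\mathbf H_{qr}$, and the noise covariance at that receiver is $\mathbf R_{n_q}\succ\mathbf 0$. As in [4], **each $\mathbf H_{qq}$ has full column rank**, so its pseudoinverse satisfies $\mathbf H_{qq}^\dagger\mathbf H_{qq}=\mathbf I$.

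SU $q$ selects a covariance matrix from $\mathcal Q_q\triangleq\{\mathbf Q_q\succeq\mathbf 0:\operatorname{tr}\mathbf Q_q\le P_q\}$. At the profile $\mathbf Q=(\mathbf Q_q)_{q=1}^Q$, its received covariance and its rate are

$$
\mathbf S_q(\mathbf Q)\triangleq\mathbf R_{n_q}+\sum_{r=1}^Q\mathbf H_{qr}\mathbf Q_r\mathbf H_{qr}^H,\qquad
R_q(\mathbf Q)\triangleq\log\frac{\det\mathbf S_q(\mathbf Q)}{\det\mathbf S_q(\mathbf 0,\mathbf Q_{-q})}.
$$

The denominator does not depend on $\mathbf Q_q$, so $R_q$ is concave in $\mathbf Q_q$.

The channel from SU $q$ to PU $k$ belongs to a nonempty compact set $\mathcal U_{kq}$, which in [4] is an ellipsoid of radius $\varepsilon_{kq}\ge0$ centered at $\hat{\mathbf G}_{kq}$. The worst-case interference is

$$
\phi_{kq}(\mathbf Q_q)\triangleq\max_{\mathbf G\in\mathcal U_{kq}}\operatorname{tr}(\mathbf G\mathbf Q_q\mathbf G^H),\qquad \boldsymbol\phi_q\triangleq(\phi_{kq})_{k=1}^K .
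$$

Each $\phi_{kq}$ is convex, continuous, nonnegative on $\mathcal Q_q$, and zero at $\mathbf 0$.

**System design.** Given prices $\boldsymbol\mu\in\mathbb R_+^K$, each SU solves

$$
\mathcal G_{\boldsymbol\mu}:\qquad\max_{\mathbf Q_q\in\mathcal Q_q}\;R_q(\mathbf Q_q,\mathbf Q_{-q})-\boldsymbol\mu^T\boldsymbol\phi_q(\mathbf Q_q). \tag{1}
$$

A maximizer is called a best response. An equilibrium of the full game $\mathcal G$ is a pair $(\mathbf Q,\boldsymbol\mu)$ such that $\mathbf Q$ is a NE of $\mathcal G_{\boldsymbol\mu}$ and, for the given interference limits $I_k$,

$$
0\le\mu_k\;\perp\;I_k-\sum_q\phi_{kq}(\mathbf Q_q)\ge0,\qquad k=1,\dots,K. \tag{2}
$$

The formulation in [4] also carries slack variables $t_{kq}\ge\phi_{kq}(\mathbf Q_q)$. Optimality forces equality when $\mu_k>0$. When $\mu_k=0$ the slack is arbitrary, and equality is the convention under which uniqueness is understood. By continuity, convergence of the covariances then implies convergence of the slacks.

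## 3. EQUILIBRIA AND A TWO-POINT INEQUALITY

Write $\rho(\cdot)$ for the spectral radius, and set

$$
a_q\triangleq\lambda_{\min}(\mathbf R_{n_q}),\qquad b_q\triangleq\rho\Big(\mathbf R_{n_q}+\sum_{r}P_r\mathbf H_{qr}\mathbf H_{qr}^H\Big).
$$

Since $\mathbf 0\preceq\mathbf Q_r\preceq P_r\mathbf I$, every feasible profile satisfies

$$
a_q\mathbf I\preceq\mathbf S_q(\mathbf Q)\preceq b_q\mathbf I. \tag{3}
$$

**Definition 1** *The interference matrix is $\boldsymbol\Upsilon\triangleq\mathbf I-\mathbf B$, where $B_{qq}\triangleq0$ and*

$$
B_{qr}\triangleq\|\mathbf H_{qr}\mathbf H_{rr}^\dagger\|_2^2\;\frac{b_r}{a_q},\qquad r\ne q. \tag{4}
$$

**Relation to the printed matrix.** We read the formula in [4] with a pseudoinverse on both sides, and with the sum in its INNR factor taken over transmitters. In place of (4) it then has

$$
\hat B_{qr}=\|\mathbf H_{qr}\mathbf H_{qq}^\dagger\|_2^2\;\frac{b_q}{a_q}. \tag{5}
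$$

Thus (4) replaces $q$ by $r$ in two places. The product in (5) is not defined unless SUs $q$ and $r$ have equally many transmit antennas. Section 6 shows that the results fail for (5), and also for the literal reading of the formula.

We first dispose of existence, which is classical.

**Proposition 2** *For every $\boldsymbol\mu\ge\mathbf 0$, the game $\mathcal G_{\boldsymbol\mu}$ has a NE. If all $I_k>0$, then $\mathcal G$ has an equilibrium.*

*Proof.* A game has a NE if its strategy sets are nonempty, compact, and convex in finite dimension, and its payoffs $u_i$ are continuous and concave in the player's own variable [7]. Indeed, following [8], apply Brouwer's theorem to the continuous map

$$z\mapsto\big(\arg\max_{x_i}\{u_i(x_i,z_{-i})-\|x_i-z_i\|^2\}\big)_i.$$

At a fixed point no deviation can gain $\eta>0$, since a small fraction $s$ of it would raise the penalized payoff by at least $s\eta-O(s^2)>0$. This proves the first claim.

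For the second, let $C>0$ bound $\sum_qR_q$ over all feasible profiles, and put $\Phi_k\triangleq\sum_q\phi_{kq}(\mathbf Q_q)$. As in [9], add a price player, who maximizes $\sum_k\mu_k(\Phi_k-I_k)$ over $\prod_k[0,C/I_k]$. Take a NE of the enlarged game. Each SU can obtain payoff zero by staying silent, so $\sum_k\mu_k\Phi_k\le\sum_qR_q\le C$. If $\Phi_k>I_k$, the price player chooses $\mu_k=C/I_k$, contradicting this bound. If $\Phi_k<I_k$, it chooses $\mu_k=0$. Hence (2) holds. ∎

We measure the distance between two profiles by the vector $\mathbf d(\mathbf Q,\mathbf Q')$ with entries

$$
d_r\triangleq\frac1{b_r}\big\|\mathbf H_{rr}(\mathbf Q_r-\mathbf Q_r')\mathbf H_{rr}^H\big\|_F .
$$

By the rank assumption, $d_r$ is a norm of $\mathbf Q_r-\mathbf Q'_r$. Both convergence theorems rest on the next lemma.

**Lemma 3** *Let $\mathbf Q,\mathbf Q'$ be feasible, let $\mathbf d=\mathbf d(\mathbf Q,\mathbf Q')$, and fix $q$. Suppose that $\mathbf Q_q$ is a best response to $\mathbf Q_{-q}$ at prices $\boldsymbol\mu\geq\mathbf 0$, and that $\mathbf Q_q'$ is a best response to $\mathbf Q_{-q}'$ at prices $\boldsymbol\mu'\geq\mathbf 0$. Then, for some $e_q\ge d_q$,*

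$$
e_q\Big(e_q-\sum_{r\ne q}B_{qr}d_r\Big)\le(\boldsymbol\mu-\boldsymbol\mu')^T\big(\boldsymbol\phi_q(\mathbf Q_q')-\boldsymbol\phi_q(\mathbf Q_q)\big). \tag{6}
$$

*In particular, if $\boldsymbol\mu=\boldsymbol\mu'$, then*

$$
d_q\le\sum_{r\ne q}B_{qr}d_r. \tag{7}
$$

*Proof.* Put $\mathbf S=\mathbf S_q(\mathbf Q)$, $\mathbf S'=\mathbf S_q(\mathbf Q')$, and $\boldsymbol\delta=\boldsymbol\phi_q(\mathbf Q'_q)-\boldsymbol\phi_q(\mathbf Q_q)$. Define

$$
\mathbf X_r=\mathbf H_{qr}(\mathbf Q_r-\mathbf Q_r')\mathbf H_{qr}^H,\qquad \mathbf Y_r=\mathbf S^{-1/2}\mathbf X_r\mathbf S'^{-1/2},\qquad e_q=\|\mathbf Y_q\|_F .
$$

Move $\mathbf Q_q$ a fraction $s$ of the way toward $\mathbf Q'_q$. The rate changes by $-s\operatorname{tr}(\mathbf X_q\mathbf S^{-1})+o(s)$. By convexity, the payment grows by at most $s\boldsymbol\mu^T\boldsymbol\delta$. The move cannot be profitable, and neither can the corresponding move from $\mathbf Q_q'$. Therefore

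$$
-\operatorname{tr}(\mathbf X_q\mathbf S^{-1})\le\boldsymbol\mu^T\boldsymbol\delta,\qquad \operatorname{tr}(\mathbf X_q\mathbf S'^{-1})\le-\boldsymbol\mu'^T\boldsymbol\delta .
$$

Add these, and use $\mathbf S'^{-1}-\mathbf S^{-1}=\mathbf S^{-1}(\sum_r\mathbf X_r)\mathbf S'^{-1}$ followed by Cauchy–Schwarz:

$$
(\boldsymbol\mu-\boldsymbol\mu')^T\boldsymbol\delta\;\ge\;\sum_r\operatorname{tr}(\mathbf Y_q^H\mathbf Y_r)\;\ge\;e_q\Big(e_q-\sum_{r\ne q}\|\mathbf Y_r\|_F\Big).
$$

By (3), $e_q\ge\|\mathbf X_q\|_F/b_q=d_q$. By (3) and the factorization $\mathbf H_{qr}=(\mathbf H_{qr}\mathbf H_{rr}^\dagger)\mathbf H_{rr}$, we have $\|\mathbf Y_r\|_F\le\|\mathbf X_r\|_F/a_q\le B_{qr}d_r$ for $r\ne q$. This proves (6).

If $\boldsymbol\mu=\boldsymbol\mu'$, then (6) forces $e_q\le\sum_{r\ne q}B_{qr}d_r$, which gives (7). ∎

Taking $\mathbf Q_{-q}=\mathbf Q_{-q}'$ in (7) shows that best responses are unique.

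## 4. DISTRIBUTED ALGORITHMS FOR $\mathcal G_{\boldsymbol\mu}$

A P-matrix is a matrix whose principal minors are all positive. Consider the following scheme from [4].

> **Algorithm 1: Jacobi Best Responses**
>
> **S.0:** Choose a feasible $\mathbf Q^{(0)}$ and set $n=0$.
>
> **S.1:** For each $q$, let $\mathbf Q_q^{(n+1)}$ solve (1) against $\mathbf Q_{-q}^{(n)}$.
>
> **S.2:** Increase $n$ by one and return to S.1.

In the totally asynchronous version [10], each SU updates at infinitely many times and otherwise keeps its strategy. When SU $q$ updates at time $n$, it responds to $(\mathbf Q_r^{(\tau_{qr}(n))})_{r\ne q}$, where $\tau_{qr}(n)\le n$ and $\tau_{qr}(n)\to\infty$.

**Theorem 4** *For every $\boldsymbol\mu\ge\mathbf 0$, the game $\mathcal G_{\boldsymbol\mu}$ has a NE. If the matrix $\boldsymbol\Upsilon$ of Definition 1 is a P-matrix, then the NE $\mathbf Q^\star$ is unique, and Algorithm 1 converges to it geometrically from every feasible starting point. The totally asynchronous version also converges to $\mathbf Q^\star$.*

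*Proof.* Existence is Proposition 2. We next recall why $\rho(\mathbf B)<1$ (cf. [11]). The coefficients of the polynomial $\det(s\mathbf I+\boldsymbol\Upsilon)$ are sums of principal minors, so it is positive for $s\ge0$. Hence $\mathbf B$ has no real eigenvalue in $[1,\infty)$. By the Perron–Frobenius theorem, the spectral radius of a nonnegative matrix is one of its eigenvalues. Thus $\rho(\mathbf B)<1$.

Let $\mathbf Q^\star$ be any NE. Apply (7) for each $q$ to the profiles $(\mathbf Q_q^{(n+1)},\mathbf Q_{-q}^{(n)})$ and $\mathbf Q^\star$. By induction, componentwise,

$$
\mathbf d(\mathbf Q^{(n)},\mathbf Q^\star)\le\mathbf B^n\,\mathbf d(\mathbf Q^{(0)},\mathbf Q^\star)\to\mathbf 0 .
$$

This proves geometric convergence. It also proves uniqueness, because a sequence has only one limit.

For the asynchronous version, put $\ell_q=\limsup_n d_q(\mathbf Q^{(n)},\mathbf Q^\star)$, which is finite by compactness. The time of each SU's latest update tends to infinity, and so do the times of the data used in it. Hence (7) gives $\boldsymbol\ell\le\mathbf B\boldsymbol\ell$. Iterating, $\boldsymbol\ell\le\mathbf B^m\boldsymbol\ell\to\mathbf 0$. ∎

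**On the convergence condition.** Principal minors are unchanged by a diagonal similarity, so Theorem 4 also holds with $b_q/a_q$ in place of $b_r/a_q$ in (4). Its only essential correction is therefore the replacement of $\mathbf H_{qq}^\dagger$ by $\mathbf H_{rr}^\dagger$.

Even that correction is immaterial if $\mathbf H_{qq}^H\mathbf H_{qq}=h_q\mathbf W$ for scalars $h_q$ and a common matrix $\mathbf W$, as happens with single-antenna transmitters. In that case $\hat{\mathbf B}=\mathbf D\mathbf B\mathbf D^{-1}$ with $\mathbf D=\operatorname{diag}(b_q/h_q)$, and the two P-matrix tests coincide.

## 5. DISTRIBUTED ALGORITHMS FOR $\mathcal G$

Now suppose that $\boldsymbol\Upsilon\succ\mathbf 0$, meaning that $\sigma\triangleq\lambda_{\min}\big((\boldsymbol\Upsilon+\boldsymbol\Upsilon^T)/2\big)>0$. A positive definite matrix is a P-matrix, so $\mathcal G_{\boldsymbol\mu}$ has a unique NE $\mathbf Q^\star(\boldsymbol\mu)$. Define

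$$
\mathbf M(\boldsymbol\mu)\triangleq(I_k)_{k=1}^K-\sum_q\boldsymbol\phi_q\big(\mathbf Q_q^\star(\boldsymbol\mu)\big).
$$

By (2), the equilibrium prices of $\mathcal G$ are exactly the solutions of

$$
\mathbf 0\le\boldsymbol\mu\perp\mathbf M(\boldsymbol\mu)\ge\mathbf 0. \tag{8}
$$

Let $\mathbf L$ be the $K\times Q$ matrix with entries $L_{kq}\triangleq b_q\max_{\mathbf G\in\mathcal U_{kq}}\|\mathbf G\mathbf H_{qq}^\dagger\|_F^2$.

**Lemma 5** *If $\boldsymbol\Upsilon\succ\mathbf 0$, then for all $\boldsymbol\mu,\boldsymbol\mu'\ge\mathbf 0$,*

$$
(\boldsymbol\mu-\boldsymbol\mu')^T\big(\mathbf M(\boldsymbol\mu)-\mathbf M(\boldsymbol\mu')\big)\ge c\,\|\mathbf M(\boldsymbol\mu)-\mathbf M(\boldsymbol\mu')\|^2 \tag{9}
$$

*with $c=\sigma/\|\mathbf L\|_2^2$, or with any $c>0$ if $\mathbf L=\mathbf 0$.*

*Proof.* Apply Lemma 3 to $\mathbf Q=\mathbf Q^\star(\boldsymbol\mu)$ and $\mathbf Q'=\mathbf Q^\star(\boldsymbol\mu')$, and sum (6) over $q$. Since $\mathbf 0\le\mathbf d\le\mathbf e\triangleq(e_q)_q$ and $\mathbf B$ is nonnegative,

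$$
(\boldsymbol\mu-\boldsymbol\mu')^T\big(\mathbf M(\boldsymbol\mu)-\mathbf M(\boldsymbol\mu')\big)\ge\mathbf e^T\boldsymbol\Upsilon\mathbf e\ge\sigma\|\mathbf d\|^2. \tag{10}
$$

Writing $\mathbf G=(\mathbf G\mathbf H_{qq}^\dagger)\mathbf H_{qq}$ gives

$$
|\phi_{kq}(\mathbf Q_q)-\phi_{kq}(\mathbf Q_q')|\le\max_{\mathbf G\in\mathcal U_{kq}}\big|\operatorname{tr}\big(\mathbf G(\mathbf Q_q-\mathbf Q'_q)\mathbf G^H\big)\big|\le L_{kq}d_q .
$$

Hence $\|\mathbf M(\boldsymbol\mu)-\mathbf M(\boldsymbol\mu')\|\le\|\mathbf L\|_2\|\mathbf d\|$, and (9) follows from (10). ∎

> **Algorithm 2: Projected Price Updates**
>
> **S.0:** Choose $\boldsymbol\mu^{(0)}\ge\mathbf 0$ and set $n=0$.
>
> **S.1:** Obtain $\mathbf Q^\star(\boldsymbol\mu^{(n)})$ as the limit of Algorithm 1.
>
> **S.2:** Set $\boldsymbol\mu^{(n+1)}=[\boldsymbol\mu^{(n)}-\gamma_n\mathbf M(\boldsymbol\mu^{(n)})]^+$.
>
> **S.3:** Increase $n$ by one and return to S.1.

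**Theorem 6** *Suppose that $\boldsymbol\Upsilon\succ\mathbf 0$ and that (8) is solvable, as it is whenever all $I_k>0$. Let $c>0$ be any constant satisfying (9), and suppose that*

$$
0<\gamma_n<2c,\qquad\sum_n\gamma_n(2c-\gamma_n)=\infty. \tag{11}
$$

*Then $\boldsymbol\mu^{(n)}$ converges to a solution $\bar{\boldsymbol\mu}$ of (8), and $\mathbf Q^\star(\boldsymbol\mu^{(n)})\to\mathbf Q^\star(\bar{\boldsymbol\mu})$.*

*Proof.* Solvability for positive $I_k$ is Proposition 2. The rest is the standard argument for cocoercive maps (cf. [12, Ch. 12]), which we give in full. Fix a solution $\boldsymbol\mu^\star$ and put

$$
\mathbf g=\mathbf M(\boldsymbol\mu^\star),\qquad\mathbf m_n=\mathbf M(\boldsymbol\mu^{(n)})-\mathbf g,\qquad\mathbf z_n=\boldsymbol\mu^{(n)}-\gamma_n\mathbf m_n,\qquad\theta_n=\gamma_n(2c-\gamma_n).
$$

By (9),

$$\|\mathbf z_n-\boldsymbol\mu^\star\|^2\le\|\boldsymbol\mu^{(n)}-\boldsymbol\mu^\star\|^2-\theta_n\|\mathbf m_n\|^2.$$

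The point $\boldsymbol\mu^{(n+1)}$ minimizes $f(\boldsymbol\nu)=\|\boldsymbol\nu-\mathbf z_n\|^2+2\gamma_n\mathbf g^T\boldsymbol\nu$ over $\boldsymbol\nu\ge\mathbf 0$. Therefore $f(\boldsymbol\mu^{(n+1)})+\|\boldsymbol\mu^{(n+1)}-\boldsymbol\mu^\star\|^2\le f(\boldsymbol\mu^\star)$. Since $\mathbf g^T\boldsymbol\mu^\star=0$, the two inequalities give

$$
\|\boldsymbol\mu^{(n+1)}-\boldsymbol\mu^\star\|^2\le\|\boldsymbol\mu^{(n)}-\boldsymbol\mu^\star\|^2-\theta_n\|\mathbf m_n\|^2-2\gamma_n\mathbf g^T\boldsymbol\mu^{(n+1)}-\|\boldsymbol\mu^{(n+1)}-\mathbf z_n\|^2. \tag{12}
$$

The three subtracted terms are nonnegative. So the iterates are bounded, and each term is summable.

Because $2\gamma_n\ge\theta_n/c$ and $\sum_n\theta_n=\infty$, there is a subsequence along which both $\mathbf m_n\to\mathbf 0$ and $\mathbf g^T\boldsymbol\mu^{(n+1)}\to0$. Refine it so that $\boldsymbol\mu^{(n)}\to\bar{\boldsymbol\mu}$. Along it, $\mathbf z_n$ and hence $\boldsymbol\mu^{(n+1)}$ also tend to $\bar{\boldsymbol\mu}$.

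By (9), $\mathbf M$ is Lipschitz. Thus $\mathbf M(\bar{\boldsymbol\mu})=\mathbf g\ge\mathbf 0$ and $\mathbf g^T\bar{\boldsymbol\mu}=0$, so $\bar{\boldsymbol\mu}$ solves (8). Using (12) with $\boldsymbol\mu^\star=\bar{\boldsymbol\mu}$ shows that the whole sequence converges. The covariances converge by (10). ∎

**On the stepsizes.** Theorem 6 of [4] asks only that $0<\gamma_n<2c$, which is not enough. Since $\mathbf M$ is bounded, summable steps move the prices by an amount bounded independently of the start. When all $I_k>0$, every solution satisfies $\mu_k\le C/I_k$, with $C$ as in the proof of Proposition 2. Summable steps therefore fail from a distant start.

The added requirement in (11) is the usual one for averaged iterations [13]. If $\sup_n\gamma_n<2c$, it reduces to the necessary condition $\sum_n\gamma_n=\infty$.

## 6. NUMERICAL EXAMPLES

All examples have two SUs, with $P_q=1$ and $\varepsilon_{kq}=0$.

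**Example 1: Theorem 4 fails for the printed matrix.** Take $K=1$, $\mu=1$, $\mathbf R_{n_q}=\mathbf I$, and

$$
\mathbf H_{11}=\begin{bmatrix}1&0\\0&\frac12\end{bmatrix},\qquad\mathbf H_{22}=\begin{bmatrix}\frac12&0\\0&1\end{bmatrix},\qquad\mathbf H_{12}=\mathbf H_{21}^T=\begin{bmatrix}0&0\\\frac12&0\end{bmatrix},
$$

with $\hat{\mathbf G}_{11}=\operatorname{diag}(1,1/\sqrt5)$ and $\hat{\mathbf G}_{12}=\operatorname{diag}(1/\sqrt5,1)$. Then $a_q=1$, $b_q=2$, and $\hat B_{12}=\hat B_{21}=1/2$. The literal reading of the formula in [4] gives $9/16$ instead. In either case the printed matrix is positive definite, hence a P-matrix.

Consider the profiles $\mathbf Q_1=\operatorname{diag}(0,x)$ and $\mathbf Q_2=\operatorname{diag}(y,0)$ with $x,y\in[0,1]$. The gradient of each SU's payoff in its own variable is diagonal, with entries

$$0\qquad\text{and}\qquad\frac1{4+x+y}-\frac15.$$

By concavity, the best responses are $x=1-y$ and $y=1-x$. Thus every such profile with $x+y=1$ is a NE. Started at $(x,y)=(0,0)$, Algorithm 1 alternates forever between $(0,0)$ and $(1,1)$. Definition 1 excludes this game, since $B_{12}=B_{21}=2$.

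**Example 2: reversing the product does not help.** One might try to repair (5) by using $\mathbf H_{qq}^\dagger\mathbf H_{qr}$. Take

$$
\mathbf H_{qq}=\begin{bmatrix}1\\0\end{bmatrix},\qquad\mathbf H_{12}=\mathbf H_{21}=\begin{bmatrix}0\\1\end{bmatrix},\qquad\mathbf R_{n_q}=\begin{bmatrix}5&2\\2&1\end{bmatrix},
$$

with $K=1$, $\hat G_{1q}=1$, and $\mu=1/2$. These products vanish, so the resulting test matrix is $\mathbf I$.

An SU using power $x$ against power $y$ has marginal rate $(1+y)/((5+x)(1+y)-4)$. This equals $1/2$ at $(1,0)$ and $1/3$ at $(0,1)$. Hence the power profiles $(1,0)$ and $(0,1)$ are both NEs.

**Example 3: Lemma 5 needs $b_r$.** Take scalar channels with $H_{11}=H_{22}=1$, $|H_{12}|^2=1/2$, and $H_{21}=0$, and noise powers $1$ and $6$. Let $K=2$, with $\hat G_{kq}=1$ if $k=q$ and $\hat G_{kq}=0$ otherwise. The change of pseudoinverse has no effect here. Under either reading, $\hat B_{12}=5/4$ and $\hat B_{21}=0$, so $\mathbf I-\hat{\mathbf B}\succ\mathbf 0$.

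The matrix $\boldsymbol\Upsilon$ is triangular, so NEs are unique by Theorem 4. Setting marginal rates equal to prices shows that the NE powers are $(0,1)$ at $\boldsymbol\mu=(2/3,1/7)$ and $(1/4,0)$ at $\boldsymbol\mu'=(4/5,1/6)$. Therefore

$$
(\boldsymbol\mu-\boldsymbol\mu')^T\big(\mathbf M(\boldsymbol\mu)-\mathbf M(\boldsymbol\mu')\big)=-\frac1{30}+\frac1{42}<0,
$$

and (9) fails for every $c>0$. Definition 1 gives $B_{12}=7/2$, so $\boldsymbol\Upsilon$ is not positive definite.

## 7. CONCLUSIONS

For direct channels of full column rank, one comparison of two best responses controls both levels of the robust MIMO pricing game. At equal prices it gives uniqueness and convergence of best responses when $\boldsymbol\Upsilon$ is a P-matrix. At different prices, summed over the users, it gives cocoercivity of $\mathbf M$ when $\boldsymbol\Upsilon$ is positive definite. The price iteration then converges under (11) whenever an equilibrium price exists. These are the two theorems of [4], with the interference matrix and the stepsize rule corrected.
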